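# C.R. Rao's theorem for infinitely many random variables with values in the group of $p$-adic integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi_1,\xi_2,\dots$ be independent random $p$-adic integers with nonvanishing characteristic functions, such that $L_1=\sum\xi_j$ converges almost surely. Let $L_2=\sum b_j\xi_j$, where the $b_j$ are distinct $p$-adic integers. We prove that the distribution of $(L_1,L_2)$ always determines the distributions of all the $\xi_j$ up to a shift if and only if the closure of $\{b_j\}$ has Haar measure zero. The moduli of the characteristic functions are determined in either case. For integer coefficients we extend the criterion to second countable compact totally disconnected torsion-free Abelian groups. Among second countable torsion-free locally compact Abelian groups, uniqueness up to a shift holds for all sequences of endomorphisms with injective differences exactly when the group is discrete.

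## 1. Introduction

Extending a result of I. Kotlarski [8], C.R. Rao [9] obtained the following theorem.

**Theorem A.** *Let $\xi_1,\dots,\xi_n$, $n\ge3$, be independent real random variables whose characteristic functions have no zeros. If no two of the vectors $(a_j,b_j)$ are proportional, then the joint distribution of $\sum a_j\xi_j$ and $\sum b_j\xi_j$ fixes each characteristic function up to a factor $\exp P_j$, where $P_j$ is a polynomial of degree at most $n-2$.*

For $n=3$ the only ambiguity is a shift. For $n=4$ Gaussian factors appear. G.M. Feldman [4, Theorem 1] carried the case $n=3$ over to groups.

**Theorem B.** *Let $b_1,b_2,b_3$ be continuous endomorphisms of a second countable locally compact Abelian group $X$ such that*
$$\operatorname{Ker}(b_i-b_j)=\{0\},\quad i\ne j. \tag{1}$$
*For independent $X$-valued $\xi_1,\xi_2,\xi_3$ with nonvanishing characteristic functions, the joint distribution of $\sum\xi_j$ and $\sum b_j\xi_j$ fixes the distribution of each $\xi_j$ up to a shift.*

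Under similar conditions he showed that four random variables are determined up to Gaussian factors on $\boldsymbol a$-adic solenoids [4, Theorem 2], and up to a shift on the field $\mathbb Q_p$ [5, Theorem 3.2]. Linear forms of an infinite sequence of group-valued random variables appear in [6], where the problem is their independence.

We ask whether two linear forms can determine *infinitely many* distributions up to a shift. To our knowledge this question has not been considered. On the group of $p$-adic integers the answer depends on the coefficients, and we find the exact condition in Section 2. Section 3 treats other torsion-free groups.

Throughout, $X$ is a second countable locally compact Abelian group with character group $Y$. We write $(x,y)$ for the pairing, $\tilde b$ for the adjoint of an endomorphism $b$, and $\hat\mu(y)=\int(x,y)\,d\mu(x)$.

Fix continuous endomorphisms $b_1,b_2,\dots$ satisfying (1). Call a sequence of independent $X$-valued random variables $\xi_j$ *admissible* if their characteristic functions do not vanish and the series
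$$L_1=\sum_{j=1}^\infty\xi_j,\qquad L_2=\sum_{j=1}^\infty b_j\xi_j$$
converge almost surely. Two admissible sequences, with distributions $\mu_j$ and $\nu_j$, are *equivalent* if they give the same distribution of $(L_1,L_2)$. We say that the forms *determine the distributions up to a shift* if, for any two equivalent sequences, every $\nu_j$ is a shift of $\mu_j$.

Denote by $\Delta_p$ the ring of $p$-adic integers and by $\lambda$ its Haar probability measure. A *ball of level $k$* is a coset of $p^k\Delta_p$. The continuous endomorphisms of $\Delta_p$ are the multiplications by its elements, so (1) says that the $b_j$ are distinct. We denote by $\operatorname{ord}$ the valuation on $\mathbb C_p$ with $\operatorname{ord}p=1$. For the standard facts of $p$-adic analysis used below see [10].

## 2. Proof of the main theorem

**Theorem 1.** *Let $X=\Delta_p$, let $b_1,b_2,\dots$ be distinct $p$-adic integers, and let $B$ be the closure of $\{b_j\}$.*

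*(I) If $\lambda(B)=0$, then $L_1$ and $L_2$ determine the distributions up to a shift.*

*(II) If $\lambda(B)>0$, then for every $k$ there are two equivalent admissible sequences for which $\nu_k$ is not a shift of $\mu_k$.*

In this section $Y=\mathbb Q_p/\Delta_p$, and $Y_m$ is its subgroup of order $p^m$. Elements of the group ring $\mathbb Z[Y]$ are written $\tau=\sum\tau(y)[y]$, and $\sum\tau(y)$ is called the *mass* of $\tau$. We use the same notation for $Y^2$ and for other rings of coefficients, and embed $Y$ in $Y^2$ by $y\mapsto(y,0)$. For $b\in\Delta_p$ define a ring homomorphism
$$\pi_b:\mathbb Z[Y^2]\to\mathbb Z[Y],\qquad \pi_b[(u,v)]=[u+bv].$$

Lemmas 1 and 2 are needed for (I), and Lemmas 3–5 for (II).

**Lemma 1.** *Let $U$ be a ball of level $r\ge1$, and let $m\ge1$.*

*(a) If $\tau\in\mathbb Z[Y_m]$ has mass zero, there is $\sigma\in\mathbb Z[1/p][Y^2]$ with $\pi_b\sigma=1_U(b)\tau$ for all $b\in\Delta_p$.*

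*(b) Let $B$ be a nonempty closed set with $\lambda(B)=0$, and let $\tau=([y]-[0])([y']-[0])$ with $y,y'\in Y_m$. There is $\sigma\in\mathbb Z[Y^2]$ with $\pi_b\sigma=1_U(b)\tau$ for all $b\in B$.*

**Proof.** Fix a negative integer $a\in U$.

(a) Put
$$e_k=p^{-k}\sum_{v\in Y_k}[v],\qquad s_k=p^{-k}\sum_{v\in Y_k}[(-av,v)].$$
Then $e_ie_k=e_{\max(i,k)}$, and $\pi_bs_k=e_i$ with $i=\max(k-\operatorname{ord}(b-a),0)$. Since $e_m\tau=0$, we have $\tau=\sum_{l=1}^m\tau_l$, where $\tau_l=(e_{l-1}-e_l)\tau$. The product $e_i\tau_l$ equals $\tau_l$ for $i<l$ and $0$ for $i\ge l$. Hence $\sigma=\sum_l\tau_ls_{r+l-1}$ has the required property.

(b) Let $K$ be large and $q=p^K$. Let $B_K\subset\{0,\dots,q-1\}$ be the set of residues of $B$ modulo $q$, and let $n$ be its cardinality. Since $n/q\to\lambda(B)=0$, we may assume
$$rn\le p^{K-r-2m}. \tag{2}$$
For $\sigma$ supported in $Y_K^2$, the required equalities form a finite linear system with integer coefficients, indexed by $b\in B_K$. For large $K$ it is solvable over $\mathbb Z[1/p]$ by (a). By the Smith normal form, it is therefore enough to solve it over $\Delta_p$.

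Put $T=[1/q]$ and $R=\Delta_p[Y_K]=\Delta_p[T]/(T^q-1)$. This is a compact local ring with maximal ideal $\mathfrak m=(p,T-1)$ and residue field $\mathbb F_p$. The functions $b\mapsto\pi_b\sigma$ on $B_K$, with $\sigma\in\Delta_p[Y_K^2]$, form an $R$-algebra $\mathcal A$ containing $b\mapsto T^{b-a}$. We must show that $\tau1_U\in\mathcal A$.

Put $d_k=T^{p^k}-1$ and $U_k=a+p^k\Delta_p$. Let $0\le k<r$. For $b=a+p^ks\in B_K\cap U_k$ we have
$$T^{b-a}-1=d_kx(b),\qquad x(b)=1+T^{p^k}+\dots+T^{p^k(s-1)}\equiv s\pmod{\mathfrak m}.$$
Thus $1-x^{(p-1)p^i}\to1_{U_{k+1}}$ on $B_K\cap U_k$ as $i\to\infty$.

The function $x$ is a root of the monic polynomial $\prod_b(t-x(b))$, of degree at most $n$. So the compact $R$-module spanned by $1,x,\dots,x^{n-1}$ contains all powers of $x$, and hence contains $1_{U_{k+1}}$. Multiplying by $d_k^n$, we get an element of $\mathcal A$ equal to $d_k^n1_{U_{k+1}}$ on $B_K\cap U_k$. The product of these $r$ elements equals $(d_0\cdots d_{r-1})^n1_U$ on all of $B_K$. Each $d_k$ divides $d_r$, so $d_r^{rn}1_U\in\mathcal A$.

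It remains to check that $\tau=0$ in $R/(d_r^{rn})$, and we now compute in this ring. Put $k=K-2m$. By (2), $d_k=(1+d_r)^{p^{k-r}}-1\in p\mathfrak m$. For $x\in p\mathfrak m$ we have $(1+x)^p-1\in px(1+\mathfrak m)$. Hence $d_{k+i}$ is a unit multiple of $p^id_k$. From $d_K=0$ we get $p^{2m}d_k=0$, and therefore $d_{K-m}^2=0$. Finally, $d_{K-m}^2$ divides $\tau$, because $y,y'\in Y_m$. $\square$

**Lemma 2.** *Let $(b_j)$ be a finite or infinite sequence of distinct $p$-adic integers with closure $B$. Let $f_j:Y\to\mathbb C\setminus\{0\}$ satisfy $\sum_j|f_j(y)-1|<\infty$ for each $y$, and*
$$\prod_jf_j(u+b_jv)=1,\quad u,v\in Y. \tag{3}$$
*Then each $|f_j|$ is constant. If $\lambda(B)=0$, then each $f_j/f_j(0)$ is a character of $Y$.*

**Proof.** Write $\langle f,\tau\rangle=\prod_yf(y)^{\tau(y)}$. For fixed $u,v$ the points $u+b_jv$ lie in a finite group, so the product in (3) converges absolutely. Consequently $\prod_j\langle f_j,\pi_{b_j}\sigma\rangle=1$ for all $\sigma\in\mathbb Z[Y^2]$.

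Suppose $\lambda(B)=0$ and take $\tau=([y]-[0])([y']-[0])$. By Lemma 1(b),
$$\prod_{j:\,b_j\in U}\langle f_j,\tau\rangle=1$$
for every ball $U$ of positive level. Let $U$ shrink to $b_k$. Every index $j\ne k$ eventually leaves the product, so absolute convergence gives $\langle f_k,\tau\rangle=1$. This is the identity $f_k(y+y')f_k(0)=f_k(y)f_k(y')$.

For arbitrary $B$, apply Lemma 1(a) to $\tau=[y]-[0]$ and clear denominators. This gives $\prod_{b_j\in U}|f_j(y)/f_j(0)|=1$, and the same passage to the limit gives $|f_k(y)|=|f_k(0)|$. $\square$

For (II) we need an obstruction to such interpolation when $\lambda(B)>0$. It comes from the $p$-adic size of polynomials near roots of unity.

Choose primitive $p^l$-th roots of unity $\zeta_l\in\mathbb C_p$ with $\zeta_l^p=\zeta_{l-1}$, and put
$$\varepsilon_l=\operatorname{ord}(\zeta_l-1)=\frac1{p^{l-1}(p-1)},\quad l\ge1.$$
For $\operatorname{ord}(w-1)\ge0$ the binomial formula gives
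$$\operatorname{ord}(w^p-1)\ge\min\{p\operatorname{ord}(w-1),\ 1+\operatorname{ord}(w-1)\}. \tag{4}$$
Recall that the minimum of $\operatorname{ord}\sum a_i(w-a)^i$ on a disc $\operatorname{ord}(w-a)\ge\rho$, $\rho\in\mathbb Q$, equals $\min_i(\operatorname{ord}a_i+i\rho)$. This minimum is additive under multiplication of polynomials.

Fix $N$, and put $\zeta=\zeta_N$ and $F=\mathbb Q_p(\zeta)$. For $0\le k<N$, $b\in\Delta_p$ and $Q\in F[W]$ define
$$D(b,k)=\{w\in\mathbb C_p:\operatorname{ord}(w-\zeta^b)\ge\varepsilon_{N-k}\},\qquad V_k(Q)(b)=\min_{w\in D(b,k)}\operatorname{ord}Q(w).$$
Note that $\zeta^{b'}\in D(b,k)$ exactly when $b'\equiv b\pmod{p^k}$. In particular $V_0(Q)$ is a constant.

Let $A_i$ be the operator that averages a function on $\Delta_p$ over the balls of level $i$. For $k\ge1$ put
$$\bar A_k=\frac1k\sum_{i=1}^kA_i,\qquad h_k(Q)=\min\{1,V_k(Q)/k\}.$$
The estimates in the next two lemmas do not depend on $N$ or on the degree of $Q$.

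**Lemma 3.** *Let $Q\in\Delta_p[\zeta][W]$ and $1\le k\le K<N$. Then*
$$h_k(Q)\ge\bar A_kh_K(Q)-\frac kK,\qquad V_0(Q)\ge\frac12\int h_K(Q)\,d\lambda .$$

**Proof.** We may assume $Q\neq0$. Write $V_i=V_i(Q)$, $\varphi_0=V_0$ and $\varphi_i=V_i-V_{i-1}$. All these functions are nonnegative. We claim that
$$A_i\varphi_j\le\varphi_i,\quad 0\le i\le j<N. \tag{5}$$

By Gauss's lemma, $Q$ is a product of an integral constant, factors $1-\beta W$ with $\operatorname{ord}\beta>0$, and factors $W-\alpha$ with $\operatorname{ord}\alpha\ge0$. By additivity it suffices to verify (5) for each factor, and only the last type needs an argument.

Choose $a\in\Delta_p$ maximizing $t=\operatorname{ord}(\zeta^a-\alpha)\in[0,\infty]$. Then $\operatorname{ord}(\zeta^b-\alpha)=\min\{t,\operatorname{ord}(\zeta^b-\zeta^a)\}$. Hence $\varphi_i=t_i1_{a+p^i\Delta_p}$, where
$$t_0=\min(t,\varepsilon_N),\qquad t_i=\min(t,p^i\varepsilon_N)-\min(t,p^{i-1}\varepsilon_N).$$
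Concavity of $\min(t,\cdot)$ gives $t_j\le p^{j-i}t_i$, which is (5).

From (5) we obtain
$$A_iV_K\le V_i+K\varphi_i,\quad 0\le i\le K. \tag{6}$$
For $i=0$ this reads $\int V_K\,d\lambda\le(K+1)V_0$, which implies the second inequality of the lemma.

The first inequality is obvious at points where $V_k\ge k$. At the other points $V_i<k$ for $i\le k$, so (6) gives $\varphi_i\ge A_ih_K(Q)-k/K$. Sum over $i=1,\dots,k$ and divide by $k$. $\square$

For a positive integer $c\equiv1\pmod p$, let $S_c$ be the $\mathbb Q_p$-algebra endomorphism of $F[W]$ with $\zeta\mapsto\zeta^c$ and $W\mapsto W^c$. Put $\delta_m=S_{1+p^m}-I$. These operators commute. They do not decrease $V_k(\cdot)(b)$: in the variable $w=\zeta^{-b}W$ we have $S_cw=w^c$, and $w-1$ divides $w^c-1$ in $\mathbb Z[w]$. Also $(S_cQ)(\zeta^b)=S_c(Q(\zeta^b))$, so
$$Q(\zeta^b)\in\mathbb Q_p(\zeta_m)\ \Longrightarrow\ (\delta_mQ)(\zeta^b)=0. \tag{7}$$

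The next lemma says that a polynomial which is nearly invariant on a disc is nearly constant on a smaller disc. Its proof follows J. Tate's method of normalized traces [11, §3].

**Lemma 4.** *Let $m\ge2$, $k\ge0$, $k+m+2<N$ and $Q\in F[W]$. For all $w,w'\in D(b,k+m+2)$,*
$$\operatorname{ord}(Q(w)-Q(w'))\ge V_k(\delta_mQ)(b)-m-2 .$$

**Proof.** Passing to the variable $\zeta^{-b}W$, we may assume $b=0$. Put $V=V_k(\delta_mQ)(0)$, $n=N-k$ and $c=1+p^m$.

*1. A decomposition.* Introduce a variable $w_N$, put $w_l=w_N^{p^{N-l}}$ and $z_l=w_l-1$, and identify $W$ with $w_n$. Extend the operators $S_c$ by $w_N\mapsto w_N^c$. Let $\omega$ be the valuation on $F[w_N]$ defined by the case $l=N$ of the formula
$$\omega\Big(\sum a_iz_l^i\Big)=\min_i(\operatorname{ord}a_i+i\varepsilon_l),\quad a_i\in F. \tag{8}$$
As before, the operators $S_c$ do not decrease $\omega$.

Call a family *orthogonal* if the valuation of any linear combination is the least valuation of its terms. This property persists when each member is changed by an element of strictly larger valuation.

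Suppose (8) holds for some $l\ge2$. Then $\omega(z_{l-1}-z_l^p)\ge1+\varepsilon_l>p\varepsilon_l=\varepsilon_{l-1}$. So the elements $z_l^jz_{l-1}^s$, with $0\le j<p$ and $s\ge0$, are orthogonal over $F$. By descending induction, (8) holds for all $l\ge1$. In particular $\omega=V_k(\cdot)(0)$ on $F[W]$.

Put $R_l=\mathbb Q_p(\zeta_l)[w_l]$. For $l\ge2$ the value group of $\mathbb Q_p(\zeta_{l-1})$ is $p\varepsilon_l\mathbb Z$. Therefore the elements $(\zeta_l-1)^iz_l^j$, $0\le i,j<p$, form an orthogonal basis of $R_l$ over $R_{l-1}$. Expanding them by the binomial formula, we see that the projections in
$$R_l=\bigoplus_{0\le i,j<p}\zeta_l^iw_l^jR_{l-1}$$
lower $\omega$ by at most $2(p-1)\varepsilon_l=2p^{1-l}$. Since $\sum_{l\ge3}2p^{1-l}\le1$, the projections in
$$R_N=R_m\oplus\bigoplus_{l=m+1}^N\ \bigoplus_{(i,j)\ne(0,0)}\zeta_l^iw_l^jR_{l-1}$$
lower $\omega$ by at most 1. All the summands are $S_c$-invariant. Thus every component $Q'$ of $Q$ satisfies
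$$\omega(\delta_mQ')\ge V-1. \tag{9}$$

*2. The components outside $R_m$.* Let $Q'=\zeta_l^iw_l^jH$ be such a component, with $0\ne H\in R_{l-1}$. Since $m\ge2$, we have $c':=c^{p^{l-1-m}}=1+ep^{l-1}$ with $p\nmid e$. Then
$$S_{c'}Q'-Q'=\zeta_l^iw_l^j\big((\zeta_1^iw_1^j)^eS_{c'}H-H\big).$$
The constant and linear terms in $z_1$ show that $\omega((\zeta_1^iw_1^j)^e-1)=\varepsilon_1$.

The operator $S_{c'}$ fixes $\zeta_{l-1}$, and $S_{c'}z_{l-1}-z_{l-1}=w_{l-1}(w_1^{pe}-1)$ has valuation at least $1+\varepsilon_1$. So by (8),
$$\omega(S_{c'}H-H)\ge\omega(H)+1+\varepsilon_1-\varepsilon_{l-1}>\omega(H)+\varepsilon_1 .$$
Hence $\omega(S_{c'}Q'-Q')=\omega(Q')+\varepsilon_1$. But $S_{c'}-I$ is the product of $\delta_m$ and a sum of powers of $S_c$. So (9) gives $\omega(Q')\ge V-1-\varepsilon_1\ge V-2$.

If $Q_0$ is the component of $Q$ in $R_m$, it follows that $\operatorname{ord}(Q-Q_0)\ge V-2$ on $D(0,k)$.

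*3. The component $Q_0$.* Regard $Q_0$ as a polynomial in $w_m$. Its coefficients are fixed by $S_c$. For $\operatorname{ord}x\ge2$ write $Q_0(\exp x)=\sum g_sx^s$. On this disc
$$(\delta_mQ_0)(\exp x)=\sum g_s(c^s-1)x^s$$
has valuation at least $V-1$, by (9). Cauchy's inequalities give $\operatorname{ord}(g_s(c^s-1))+2s\ge V-1$. For $s\ge1$ we have $\operatorname{ord}(c^s-1)=m+\operatorname{ord}s\le m+s$. Therefore
$$\operatorname{ord}(Q_0(\exp x)-g_0)\ge V-m-1\quad\text{if }\operatorname{ord}x\ge3 .$$

Finally, let $w_n\in D(0,k+m+2)$, that is, $\operatorname{ord}(w_n-1)\ge\varepsilon_{n-m-2}$. By (4), $\operatorname{ord}(w_{m+3}-1)\ge\varepsilon_1$, and then $\operatorname{ord}(w_m-1)\ge3$. So $w_m=\exp x$ with $\operatorname{ord}x\ge3$. Thus $\operatorname{ord}(Q-g_0)\ge V-m-2$ on $D(0,k+m+2)$. $\square$

Let $\chi:\mathbb Z[Y]\to\mathbb C_p$ be the ring homomorphism with $\chi([p^{-l}])=\zeta_l$.

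**Lemma 5.** *In the setting of Theorem 1, let $\lambda(B)>0$. There are integers $m_j\ge0$, with $m_1=0$ and $m_j\to\infty$, having the following property. If $\sigma\in\mathbb Z[Y^2]$ has mass zero and $\pi_{b_j}\sigma\in\mathbb Z[Y_{m_j}]$ for all $j\ge2$, then*
$$\operatorname{ord}\chi(\pi_{b_1}\sigma)\ge\lambda(B)/4 .$$

**Proof.** Let $C$ be the closure of $\{b_j:j\ge2\}$, so that $\lambda(C)=\lambda(B)$. Since $A_i1_C\to1_C$ in $L^1(\lambda)$,
$$\gamma(k):=\int_C(1-\bar A_k1_C)\,d\lambda\to0 .$$
Choose integers $1\le K_1<K_2<\dots$ growing so fast that
$$\sum_{m\ge1}\big(\gamma(K_m)+\kappa_m\big)\le\frac{\lambda(B)}2,\qquad\text{where }\kappa_m=\frac{K_m+2m+6}{K_{m+1}}. \tag{10}$$
Put $K_m'=K_{m+1}+m+3$. For each $m\ge1$ choose a finite set $J_m$ of indices $j\ge2$ such that every ball of level $K'_m$ meeting $C$ contains some $b_j$ with $j\in J_m$.

Put $m_j=0$ for $j\in\{1\}\cup J_1$, and $m_j=\min(\{j\}\cup\{m:j\in J_m\})$ for the other $j$. Since the sets $J_m$ are finite, $m_j\to\infty$.

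Let $\sigma$ be as in the statement. Take $M\ge2$ with $\sigma\in\mathbb Z[Y_M^2]$, and $N>K_M+M+2$. Write $v\in Y_N$ as $\bar v/p^N$ with $0\le\bar v<p^N$, and put
$$P(W)=\sum_{u,v}\sigma(u,v)\chi([u])W^{\bar v}.$$
Then $P(\zeta^b)=\chi(\pi_b\sigma)$. Define
$$Q_1=P,\qquad Q_m=\delta_mP\quad(2\le m\le M),\qquad H_m=h_{K_m}(Q_m).$$
All the $Q_m$ have integral coefficients, and
$$Q_m(\zeta^{b_j})=0,\quad j\in J_m. \tag{11}$$
For $m\ge2$ this follows from (7). For $m=1$ it holds because an element of $\mathbb Z[Y_0]$ of mass zero is zero.

By (7), $Q_M$ vanishes at all $p^N$-th roots of unity. So it is an integral multiple of $W^{p^N}-1$. By (4), $V_k(W^{p^N}-1)\ge k$. Hence $H_M=1$.

We now descend from $m+1$ to $m$, where $1\le m<M$. The polynomial $\delta_{m+1}Q_m$ equals $Q_2$ if $m=1$, and $\delta_mQ_{m+1}$ if $m\ge2$. In both cases
$$V_{K_{m+1}}(\delta_{m+1}Q_m)\ge V_{K_{m+1}}(Q_{m+1})\ge K_{m+1}H_{m+1}.$$
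For $b\in C$ the disc $D(b,K'_m)$ contains a zero of $Q_m$, by (11). So Lemma 4, with $m+1$ in place of $m$, gives
$$V_{K'_m}(Q_m)(b)\ge K_{m+1}H_{m+1}(b)-m-3,\quad b\in C.$$
It follows that $h_{K'_m}(Q_m)\ge1_CH_{m+1}-(2m+6)/K_{m+1}$ on all of $\Delta_p$. By Lemma 3,
$$H_m\ge\bar A_{K_m}(1_CH_{m+1})-\kappa_m .$$
The operator $\bar A_{K_m}$ is positive and preserves integrals. Writing $1_CH_{m+1}=1_C-1_C(1-H_{m+1})$, we get
$$\int_C(1-H_m)\,d\lambda\le\gamma(K_m)+\kappa_m+\int_C(1-H_{m+1})\,d\lambda .$$

Summing over $m$ and using (10), we find $\int H_1\,d\lambda\ge\lambda(B)/2$. The second inequality of Lemma 3 now yields $\operatorname{ord}P(\zeta^{b_1})\ge V_0(P)\ge\lambda(B)/4$. $\square$

**Proof of Theorem 1.** Let $(\xi_j)$ be admissible. Every character $y$ has an open kernel, and $\xi_j\to0$ almost surely. By independence and the Borel–Cantelli lemma, $\sum_j\mathbf P\{(\xi_j,y)\ne1\}<\infty$. Hence $\sum_j|\hat\mu_j(y)-1|<\infty$, and
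$$\mathbf E[(L_1,u)(L_2,v)]=\prod_j\hat\mu_j(u+b_jv)$$
is an absolutely convergent, nonzero product. So two admissible sequences are equivalent if and only if the functions $f_j=\hat\nu_j/\hat\mu_j$ satisfy (3). Moreover, $\nu_j$ is a shift of $\mu_j$ if and only if $f_j$ is a character. Statement (I) now follows from Lemma 2.

To prove (II), we may assume $k=1$. Take $m_j$ from Lemma 5 and consider the discrete group
$$G=\bigoplus_j\mathbb Z[Y]/\mathbb Z[Y_{m_j}].$$
Since $m_j\to\infty$, the formula $\Pi\sigma=(\pi_{b_j}\sigma)_j$ defines a homomorphism $\Pi:\mathbb Z[Y^2]\to G$.

Choose $l\ge2$ with $4\varepsilon_l<\lambda(B)/4$, and put $y_0=p^{-l}$ and
$$\tau=[2y_0]-2[y_0]+2[-y_0]-[-2y_0].$$
Then $\chi(\tau)=\zeta_l^{-2}(\zeta_l-1)^3(\zeta_l+1)$, so $\operatorname{ord}\chi(\tau)\le4\varepsilon_l$.

Suppose that $\Pi\sigma=(\tau,0,0,\dots)$. After subtracting a multiple of $[(0,0)]$, we may assume that $\sigma$ has mass zero. Then $\pi_{b_1}\sigma=\tau$, which contradicts Lemma 5. Therefore some character $\theta$ of $G$ is trivial on the image of $\Pi$ and nontrivial at $(\tau,0,0,\dots)$.

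Let $g_j(y)$ be the value of $\theta$ at the class of $[y]$ in the $j$-th summand. The functions $g_j$ satisfy (3), and so do the functions $f_j(y)=g_j(y)/g_j(-y)$. In addition,
$$|f_j|=1,\qquad f_j(-y)=\overline{f_j(y)},\qquad f_j=1\text{ on }Y_{m_j},\qquad f_1(2y_0)\ne f_1(y_0)^2 .$$

It remains to realize the $f_j$ by distributions. Take an even function $a(y)>0$ with $a(0)=1$ and $\sum_{y\ne0}a(y)\le1$. Both $a$ and $f_ja$ are characteristic functions, since their Fourier series sum to nonnegative densities (compare [5, Proposition 3.4]). The indicator $1_{Y_m}$ is the characteristic function of the Haar distribution of $p^m\Delta_p$. So we can define distributions by
$$\hat\mu_j=(1-2^{-j})1_{Y_{m_j}}+2^{-j}a,\qquad \hat\nu_j=(1-2^{-j})1_{Y_{m_j}}+2^{-j}f_ja=f_j\hat\mu_j .$$
These functions do not vanish. Both distributions give mass at least $1-2^{-j}$ to $p^{m_j}\Delta_p$. Hence the corresponding independent random variables tend to zero almost surely, and all the series converge.

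We have obtained two admissible sequences, which are equivalent by (3). Since $f_1$ is not a character, $\nu_1$ is not a shift of $\mu_1$. $\square$

The first assertion of Lemma 2, together with $f_j(0)=1$, gives the following complement.

**Proposition 1.** *Let $X=\Delta_p$ and let the $b_j$ be any distinct $p$-adic integers. Any two equivalent admissible sequences satisfy $|\hat\mu_j|=|\hat\nu_j|$ for all $j$.*

In particular, in Theorem 1(II) neither of $\mu_k,\nu_k$ is a convolution factor of the other.

**Remark 1.** For every $p$, uniqueness up to a shift holds for $b_j=j!$ and fails for $b_j=j$. It also fails when $b_j$ is the $j$-th prime, since $B$ then contains all units by Dirichlet's theorem. For $b_j=2^j$ it holds exactly when $p=2$, because for odd $p$ the set $B$ is an open subgroup of the units.

The criterion is not topological. Take a Cantor set $C\subset\Delta_p$ and choose one coefficient in each maximal ball of its complement. Then $B$ is nowhere dense and every $b_j$ is isolated in it. Uniqueness holds or fails according as $\lambda(C)=0$ or $\lambda(C)>0$.

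**Remark 2.** In [4] one variable is also allowed to enter $L_2$ only. The criterion is unchanged if we add to $L_2$ such an independent term $b_0\xi_0$, where $b_0\ne0$ and $\hat\mu_0$ does not vanish. For $\lambda(B)>0$ take $\xi_0=0$.

Let $\lambda(B)=0$. Equation (3) acquires a factor $f_0(b_0v)$, which cancels when we pass to the functions $f_j(y+z)/f_j(y)$, $j\ge1$. By Lemma 2, $f_j(y+z)/(f_j(y)f_j(z))$ is multiplicative in $y$, and by symmetry in $z$. It equals 1, because $Y$ is a divisible torsion group. So the $f_j$ with $j\ge1$ are characters, and then so is $f_0$, since $b_0Y=Y$.

## 3. C.R. Rao's theorem for torsion-free groups

A second countable compact totally disconnected torsion-free Abelian group is a finite or countable product $\prod_i\Delta_{p_i}$, where the primes may repeat [7, (25.8)].

**Theorem 2.** *Let $X=\prod_i\Delta_{p_i}$, and let $b_1,b_2,\dots$ be distinct integers. The forms $L_1$ and $L_2$ determine the distributions up to a shift if and only if, for every $i$, the closure of $\{b_j\}$ in $\Delta_{p_i}$ has Haar measure zero.*

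**Proof.** For necessity, apply Theorem 1(II) to random variables with values in one factor.

For sufficiency, write $Y=\bigoplus_iY^{(i)}$ with $Y^{(i)}=\mathbb Q_{p_i}/\Delta_{p_i}$. As in the proof of Theorem 1, the functions $f_j=\hat\nu_j/\hat\mu_j$ satisfy (3) and $\sum_j|f_j(y)-1|<\infty$. For each $z\in Y$, Lemma 2 applies to the functions $y\mapsto f_j(z+y)$ on $Y^{(i)}$. Thus $f_j(z+y)/f_j(z)$ is multiplicative in $y\in Y^{(i)}$. It follows that
$$\frac{f_j(z+y+y')f_j(z)}{f_j(z+y)f_j(z+y')},\qquad y\in Y^{(i)},\ y'\in Y^{(i')},$$
is multiplicative in both $y$ and $y'$. It equals 1, since $Y^{(i)}$ is torsion and $Y^{(i')}$ is divisible.

The subgroups $Y^{(i')}$ generate $Y$, so $f_j(z+y)/f_j(z)$ does not depend on $z$ and equals $f_j(y)$. This holds for $y$ in every $Y^{(i)}$, so $f_j$ is a character. $\square$

Next we describe the torsion-free groups on which condition (1) alone suffices.

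**Theorem 3.** *For a second countable torsion-free locally compact Abelian group $X$, the following are equivalent.*

*(i) The forms determine the distributions up to a shift for every sequence of continuous endomorphisms satisfying (1).*

*(ii) They do so for $b_j=j$.*

*(iii) $X$ is discrete.*

We use a theorem of E.R. van Kampen.

**Lemma 6** ([12]). *A continuous nonvanishing complex function on a compact connected Abelian group is the product of a character and the exponential of a continuous function.*

**Proof of Theorem 3.** Since $X$ is torsion-free, (i) implies (ii).

Suppose that $X$ is not discrete. If it is totally disconnected, it has an infinite compact open subgroup, and hence a subgroup topologically isomorphic to some $\Delta_p$ [7, (7.7), (25.8)]. The positive integers are dense in $\Delta_p$, so (ii) fails by Theorem 1.

Otherwise there is a nonzero continuous homomorphism $\phi:\mathbb R\to X$ [7, (25.20)]. Take the images under $\phi$ of two sequences of independent centered normal variables, with variances $(1,0,3,0,0,\dots)$ and $(0,3,0,1,0,\dots)$. The identity
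$$(s+t)^2+3(s+3t)^2=3(s+2t)^2+(s+4t)^2$$
shows that they are equivalent. Here $\nu_1$ is degenerate and $\mu_1$ is not, so (ii) fails again. Thus (ii) implies (iii).

Now let $X$ be discrete, so that $Y$ is compact and connected. For an admissible sequence, $\sum_j\mathbf P\{\xi_j\ne0\}<\infty$. So for two equivalent sequences the functions $f_j=\hat\nu_j/\hat\mu_j$ satisfy
$$\sum_j\|f_j-1\|_\infty<\infty,\qquad\prod_jf_j(u+\tilde b_jv)=1.$$
By Lemma 6, $f_j(y)=(x_j,y)\exp\psi_j(y)$ with $\psi_j$ continuous and $\psi_j(0)=0$. For large $j$ we take $x_j=0$ and the principal logarithm, so that $\sum\|\psi_j\|_\infty<\infty$.

The function $\Psi(u,v)=\sum_j\psi_j(u+\tilde b_jv)$ is continuous and vanishes at zero, and $\exp\Psi$ is a character of $Y^2$. By connectedness $\Psi$ is additive, and by compactness $\Psi=0$.

Fix $k$ and $x\ne0$, and integrate $\Psi$ against $\overline{(x,u)(b_kx,v)}$. The $j$-th term contributes
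$$\int_Y\psi_j(u)\overline{(x,u)}\,du\cdot\int_Y((b_j-b_k)x,v)\,dv,$$
which vanishes for $j\ne k$ by (1). So all nontrivial Fourier coefficients of $\psi_k$ are zero. Hence $\psi_k=0$ and $f_k$ is a character. This proves (i). $\square$

## 4. Comments

The finite difference method of [4] removes one unknown function at each step, so it does not terminate for an infinite product. Lemma 1 takes its place. All coefficients that are congruent modulo $p^K$ are handled together, and the condition $\lambda(B)=0$ says that the number of such classes is $o(p^K)$. Lemma 1(b) resembles the Rudin–Carleson theorem on interpolation from closed null sets of the circle, although that theorem is not used.

The non-uniqueness in Theorem 1(II) is a purely infinite phenomenon. If two equivalent admissible sequences on $\Delta_p$ differ in only finitely many distributions, then Lemma 2, applied to a finite set of coefficients, shows that they differ by shifts. Our counterexamples come from duality, and we have no explicit formula for them.

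Several tools in the proof of (II) are borrowed from other subjects. Valuations of polynomials at $p$-power roots of unity were used by B. Arsovski [1] to study lines over $\mathbb Z/p^k\mathbb Z$ in the Kakeya problem. Lemma 3 is an elementary two-constants estimate in the spirit of non-Archimedean potential theory [2]. The decomposition and the lower bound for $S_{c'}-I$ in Lemma 4 adapt the Tate–Sen method [11], [3].
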